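# Stability and accuracy functions in multicriteria combinatorial optimization with ordered partial criteria: exact formulae and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the worst-case relative error of an efficient solution of a vector combinatorial problem under bounded absolute or relative perturbations of weights. Each partial criterion is a nonnegative combination of the sorted weights of a solution. We give exact formulae for the stability and accuracy functions. For Σ-MINMAX and Σ-MINMIN criteria they replace the formulae of Libura and Nikulin (2004), which fail in general. Then, for a fixed number of criteria, we approximate one plus either function without enumerating the feasible solutions. There is a fully polynomial scheme if the coefficients change value a bounded number of times and the feasible set has a pseudopolynomial exact-sum algorithm. There is a polynomial scheme for arbitrary nonincreasing coefficients if the solutions are paths in an acyclic digraph or bases of a matroid. For the stability function on paths, unless P = NP, the latter scheme cannot be made fully polynomial, and nondecreasing coefficients admit no constant-factor approximation.

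**Keywords:** multicriteria combinatorial optimization, stability and accuracy functions, ordered criteria, approximation schemes, Pareto and lexicographic optima.

## 1. Introduction

Decisions in routing, scheduling and network design are usually judged by several criteria, whose data are seldom known exactly. Stability analysis traditionally asks how far the data may move before optimality is lost. Chakravarti and Wagelmans (1998) answered this question algorithmically for one sum or bottleneck objective. For stability of nonlinear multicriteria problems see e.g. Emelichev et al. (2004) and Kuzmin et al. (2017).

We deal with a finer question: how bad can a solution become under perturbations of a given size? The answer is the stability function for absolute perturbations and the accuracy function for relative ones.

These functions were studied for one linear criterion in Libura (1999, 2000); see also Averbakh (2005) on relative regret. Several linear criteria were treated in Libura and Nikulin (2006), Nikulin and Mäkelä (2010) and Nikulin et al. (2013). The closest work is Libura and Nikulin (2004), whose Theorem 2.1 states formulae for Σ-MINMAX and Σ-MINMIN criteria and which leaves efficient computation open. Its proof raises the weights of one solution and lowers those of another, which is impossible on their common elements. We show that both formulae fail in general. Regret for ordered objectives has been considered in single-facility location (Puerto et al., 2009), but we know of no earlier valid formula or approximation scheme for the two functions that covers Σ-MINMAX and Σ-MINMIN criteria.

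In Section 2 we obtain exact formulae for all ordered criteria. In Section 3 we remove the enumeration of feasible solutions when the number of criteria is fixed. We give a fully polynomial approximation scheme which covers any mixture of Σ-MINMAX and Σ-MINMIN criteria on spanning trees or on paths in acyclic digraphs. We also give a polynomial scheme for all convex ordered criteria on such paths and on matroid bases, followed by hardness results. Section 4 treats lexicographic optimality, and Section 5 contains the counterexamples.

## 2. Exact formulae for a Pareto optimal solution

Let $E$ be a set of $n$ elements, $T$ a family of nonempty subsets of $E$, and $N_m=\{1,\dots,m\}$. The weights form a positive matrix $C$ with rows $c_i$, $i\in N_m$, indexed by $E$. For a row $c$, let $c_{(1)}(t)\ge\dots\ge c_{(|t|)}(t)$ be the weights of the elements of $t$. A criterion is *ordered* if
$$f(c,t)=\sum_{j=1}^{|t|}w^{|t|}_j\,c_{(j)}(t),$$
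where each $w^k=(w^k_1,\dots,w^k_k)$ is a given nonnegative nonzero vector. Omitting the superscript and putting $W(j)=w_1+\dots+w_j$, we have
$$f(c,t)=\int_0^\infty W\big(|\{e\in t: c(e)\ge\theta\}|\big)\,d\theta. \tag{1}$$

An index $j<k$ with $w^k_j\ne w^k_{j+1}$ is a *step* of $w^k$. The criterion has at most $b$ steps if every $w^k$ does. It is *convex* if every $w^k$ is nonincreasing, and *concave* if every $w^k$ is nondecreasing.

The Σ-MINMAX (Σ-MINMIN) criterion with parameter $k_0$ is the sum of the $\min\{k_0,|t|\}$ largest (smallest) weights in $t$. It has at most one step. Medians and trimmed sums have at most two.

We minimize ordered criteria $f_i(c_i,t)$, $i\in N_m$. Following Libura and Nikulin (2004), the relative error of $t^0\in T$ is
$$\varepsilon_P(C,t^0)=\max_{t\in T}\min_{i\in N_m}\frac{f_i(c_i,t^0)-f_i(c_i,t)}{f_i(c_i,t)}.$$
Let $C^0$ be the initial matrix and $X\subseteq E$ the set of non-stable elements. Each weight varies in an interval $[l_i(e),u_i(e)]$, which is the single point $c_i^0(e)$ for $e\notin X$. For $e\in X$ the endpoints are either
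$$c_i^0(e)\pm p,\qquad 0\le p<\min\{c^0_i(e):e\in X,\ i\in N_m\}, \tag{2}$$
or
$$(1\pm\delta)\,c_i^0(e),\qquad 0\le\delta<1. \tag{3}$$
The maximum of $\varepsilon_P(C,t^0)$ over this box is the *stability function* $S_P(t^0,X,p)$ in case (2) and the *accuracy function* $A_P(t^0,X,\delta)$ in case (3). Usually $t^0$ is Pareto optimal for $C^0$, but our formulae and algorithms apply to any $t^0\in T$.

Put
$$\rho_i(t)=\max_{l_i\le c\le u_i}\frac{f_i(c,t^0)}{f_i(c,t)}.$$
The rows vary independently, so for fixed $t$ one matrix attains all $m$ maxima. Hence, in case (2),
$$1+S_P(t^0,X,p)=\max_{t\in T}\min_{i\in N_m}\rho_i(t), \tag{4}$$
and the same holds for $A_P$ in case (3).

Fix a criterion and omit its index. Let $V$ be the set of all numbers $l(e),u(e)$, so that $|V|\le 2n$. Order $Q=t^0\cap X$ by nonincreasing initial weight. In both cases $l$ and $u$ are nonincreasing along $Q$. In statements about running time, all data are rational.

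LEMMA 2.1 *Let $t\in T$ and $R=t\cap Q$. The value $\rho(t)$ is attained at a row $c$ with entries in $V$ which equals $u$ outside $t$, equals $l$ on $t\setminus Q$, and is nonincreasing along $R$. This value can be computed in polynomial time.*

*Proof.* By monotonicity of $f$ we may take $c=u$ outside $t$ and $c=l$ on $t\setminus Q$. Among such maximizers choose one with the fewest distinct entries outside $V$. Suppose $x$ is such an entry, and let $\alpha<x<\beta$ be its neighbours in $V\cup c(E)$. Move all weights equal to $x$ together within $[\alpha,\beta]$. The row stays in the box, and both values of $f$ are affine in $x$. Their ratio is monotone, so an endpoint also gives a maximizer, contrary to the choice of $c$.

If $e$ precedes $e'$ in $R$ and $c(e)<c(e')$, then
$$l(e')\le l(e)\le c(e)<c(e')\le u(e')\le u(e).$$
Exchanging the two weights is thus feasible, and it changes neither value of $f$. So $c$ can be sorted along $R$.

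Let $x_1\ge\dots\ge x_{|R|}$ be the weights on $R$. For $t'\in\{t,t^0\}$ let $a(\theta)$ count the elements of $t'\setminus R$ with weight at least $\theta$. By (1),
$$f(c,t')=\text{const}+\sum_j\int_0^{x_j}w^{|t'|}_{a(\theta)+j}\,d\theta.$$
Consider the layered digraph whose vertices $(j,v)$ represent the admissible choices $x_j=v\in V$, with arcs from $(j,v)$ to $(j+1,v')$ for $v'\le v$. Both values of $f$ are additive along its paths. The maximum ratio of two path lengths in an acyclic digraph, with positive denominator, is computable in polynomial time (Megiddo, 1979). ∎

Let $[\theta]_e=\min\{u(e),\max\{l(e),\theta\}\}$. For a nonincreasing function $\tau:Q\to V$ define the *test row*
$$c^{\tau,t}(e)=\begin{cases}u(e)&\text{if } e\notin t,\\ [\tau(e)]_e&\text{if } e\in t\cap Q,\\ l(e)&\text{if } e\in t\setminus Q.\end{cases}$$
We use three sets of such functions, none of which depends on $t$:

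- $H^b$ consists of the $n^{O(b+1)}$ functions with at most $2b+2$ distinct values;
- $H^{\max}$ consists of the at most $2n$ constant functions;
- $H^{\min}$ consists of the at most $n+1$ functions with values in $\{\min V,\max V\}$.

LEMMA 2.2 *The value $\rho(t)$ is attained at $c^{\tau,t}$*

*(i) for some $\tau\in H^b$, if $f$ has at most $b$ steps;*

*(ii) for some $\tau\in H^{\max}$, if $f$ is Σ-MINMAX and $\rho(t)\ge1$;*

*(iii) for some $\tau\in H^{\min}$, if $f$ is Σ-MINMIN and $\rho(t)\ge1$.*

*Proof.* Take $c$ from Lemma 2.1 and put $g(c')=f(c',t^0)-\rho(t)f(c',t)$. Then $g(c)=0$, and every row $c'$ of the box with $g(c')\ge0$ is a maximizer.

(i) Mark $\min V$, $\max V$ and the numbers $c_{(j)}(t')$, where $t'\in\{t,t^0\}$ and $j$ is a step of $w^{|t'|}$. At most $2b+2$ numbers are marked. Let $\alpha<\beta$ be consecutive marked numbers. The elements of $t'$ with weights in $(\alpha,\beta)$ occupy consecutive ranks, none of which is a step, so they have equal coefficients. Therefore $g$ is affine, with one common slope, in the weights of those elements of $R$ that lie in $(\alpha,\beta)$, as long as these weights stay in $[\alpha,\beta]$. This holds simultaneously for all such intervals.

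On these elements put $\tau=\beta$ if the slope is nonnegative and $\tau=\alpha$ otherwise. On the other elements of $R$ put $\tau=c$. Then $\tau$ is nonincreasing along $R$ and extends to a member of $H^b$, and $g(c^{\tau,t})\ge0$.

For (ii) and (iii), let $\kappa=\min\{k_0,|t|\}$. For a row $c'$ put $\Delta=\sum_e(c(e)-c'(e))^+$, where $x^+=\max\{x,0\}$. Every subset sum drops by at most $\Delta$, so $f(c',t^0)\ge f(c,t^0)-\Delta$. It suffices to find a test row $c'$ of the required kind with
$$f(c',t)\le f(c,t)-\Delta, \tag{5}$$
because then $g(c')\ge(\rho(t)-1)\Delta\ge0$.

(ii) Let $\theta=c_{(\kappa)}(t)$. Every row $c'$ satisfies
$$f(c',t)\le\kappa\theta+\sum_{e\in t}(c'(e)-\theta)^+,$$
with equality for $c'=c$ (cf. Ogryczak and Tamir, 2003). Take $c'=c^{\tau,t}$ with $\tau\equiv\theta$. Weights that rise end at or below $\theta$, and weights that fall end at or above $\theta$. The right-hand side therefore drops by exactly $\Delta$, which gives (5).

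(iii) Let $J$ consist of $\kappa$ cheapest elements of $t$ under $c$, with ties broken so that $J\cap R$ is a final segment of $R$. Put $c'=l$ on $J\cap R$, $c'=u$ on $R\setminus J$, and $c'=c$ elsewhere. This is a test row with $\tau\in H^{\min}$, and $f(c',t)\le\sum_{e\in J}c'(e)=f(c,t)-\Delta$. ∎

Form the above sets for each row $i$. Let $H_i=H^{\max}$ for a Σ-MINMAX criterion, $H_i=H^{\min}$ for a Σ-MINMIN criterion, and $H_i=H^b$ for any other criterion with at most $b$ steps. Every ordered criterion has fewer than $n$ steps.

THEOREM 2.1 *For arbitrary ordered criteria, $t^0\in T$, $X\subseteq E$ and the bounds (2),*
$$S_P(t^0,X,p)=\max_{t\in T}\ \min_{i\in N_m}\ \max_{\tau\in H_i}\frac{f_i(c_i^{\tau,t},t^0)-f_i(c_i^{\tau,t},t)}{f_i(c_i^{\tau,t},t)}. \tag{6}$$
*For the bounds (3), the same expression equals $A_P(t^0,X,\delta)$. If $T$ is given as a list, both values are computable in polynomial time, for any number of criteria and steps.*

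*Proof.* Test rows lie in the box, so by (4) the right-hand side is at most the left-hand side. Since $\rho_i(t^0)=1$, a maximizer $t$ in (4) has $\rho_i(t)\ge1$ for all $i$. Lemma 2.2 applied to this $t$ gives the opposite inequality. The last claim follows from (4) and Lemma 2.1. ∎

## 3. Approximation of the stability and accuracy functions

Usually $T$ is exponentially large. For rational $\epsilon\in(0,1)$, call $T'\subseteq T$ *$\epsilon$-representative* if for every $t^*\in T$ there is $t\in T'$ with
$$\rho_i(t)\ge(1-\epsilon)\rho_i(t^*)\qquad\text{for all } i\in N_m. \tag{7}$$
Restricting (4) to $T'$ and using Lemma 2.1, we get a number between $(1-\epsilon)(1+S_P)$ and $1+S_P$, and likewise for $A_P$. A polynomial-time construction of $T'$ for each fixed $\epsilon$ thus gives a polynomial approximation scheme (PTAS). The scheme is fully polynomial (FPTAS) if the time is also polynomial in $1/\epsilon$.

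An *exact-sum algorithm* for $T$ receives nonnegative integers $a(e)$ and a target, and finds $t\in T$ with $\sum_{e\in t}a(e)$ equal to the target, if one exists. Its time must be polynomial in the instance size and $\max_e a(e)$. Such algorithms exist for source–sink paths in acyclic digraphs, by dynamic programming, and for spanning trees (Barahona and Pulleyblank, 1987). We use them in the manner of Papadimitriou and Yannakakis (2000).

THEOREM 3.1 *Fix $m$ and $b$. If all criteria have at most $b$ steps and $T$ has an exact-sum algorithm, then an $\epsilon$-representative family can be found in time polynomial in the input size and $1/\epsilon$. Hence $1+S_P$ and $1+A_P$ have an FPTAS.*

*Proof.* Put $\eta=\epsilon/2$. Choose $\tau\in H^b$ for each row, and let $z(e)$ be the value of $c^{\tau,t}(e)$ when $e\in t$. For each row form two lists of items.

- The first list has, for each $e\in E$, an item of value $z(e)$, which is *present* if $e\in t$.
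- The second has two items for each $e\in t^0$: one of value $z(e)$, present if $e\in t$, and one of value $u(e)$, present if $e\notin t$.

The present items are the weights of $t$ and of $t^0$ under $c^{\tau,t}$. Sort each list nonincreasingly and mark at most $b+1$ of its items. Each marked item starts a *segment*, which ends before the next marked item or at the end of the list. In a segment starting with value $\gamma$, give an item of value $x$ the label $\lfloor nx/(\eta\gamma)\rfloor$. The *signature* of $t$ consists of $|t|$ and, for each segment, the number of present items and the sum of their labels.

The signature has $O(m(b+1))$ entries. Each is an affine function of the incidence vector of $t$, whose linear coefficients are integers of modulus at most $n/\eta$. Adding a multiple of $|t|$ makes these coefficients nonnegative. We combine the resulting linear forms as the digits of one number in a base of order $n^2/\eta$. The exact-sum algorithm then finds one solution for each attainable signature. Let $T'$ collect these solutions over all choices of the functions $\tau$ and of the marks. The total time is polynomial.

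Given $t^*$, choose functions $\tau$ attaining all $\rho_i(t^*)$, by Lemma 2.2(i). In each list split the ranks of the present items into at most $b+1$ runs of equal coefficients, and mark the first present item of each run. Let $t\in T'$ have the same signature as $t^*$. Then the coefficient vectors agree, and the present items of each segment occupy the same ranks for $t$ and $t^*$.

The two sums of values in a segment differ by at most $n\cdot\eta\gamma/n=\eta\gamma$, and the sum for $t^*$ is at least $\gamma$. Passing from $t^*$ to $t$ therefore multiplies each numerator and each denominator by a factor in $[1-\eta,1+\eta]$. Since $(1-\eta)/(1+\eta)\ge1-\epsilon$, (7) follows. ∎

For convex criteria the bound on the number of steps can be removed.

THEOREM 3.2 *Fix $m$ and $\epsilon$. Let all criteria be convex, and let $T$ be the family of source–sink paths of an acyclic digraph, or of bases of a matroid given by an independence oracle. Then an $\epsilon$-representative family can be found in deterministic polynomial time. Hence $1+S_P$ and $1+A_P$ have a PTAS.*

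We first describe a sorted vector by a rounded profile, an idea known from ordered optimization (Aouad and Segev, 2019, Chakrabarty and Swamy, 2019). Let $0<\eta\le1/4$, and let $L$ be the least integer with $(1+\eta)^L\ge n/\eta$. Let $F(x)=\sum_jw_jx_{(j)}$ for a nonincreasing coefficient vector $w$ of length $k\le n$.

A *profile* consists of $\gamma>0$ and integers $n_0\le\dots\le n_L\le k$, each of the form $\lceil(1+\eta)^j\rceil$ with an integer $j\ge0$. For given $\gamma$ there are at most $4^{L+1}$ profiles. Put $v_h=\gamma(1+\eta)^{-h}$ for $0\le h\le L$ and $v_{L+1}=0$. Let $y_h(x)$ count the entries of $x$ that are at least $v_h$, and put
$$\pi_h=(v_h-v_{h+1})W(n_h),\qquad A=\sum_{h=0}^L\pi_h,\qquad D(x)=\sum_{h=0}^L\frac{\pi_h}{A}\left|\frac{y_h(x)}{n_h}-1\right|.$$

LEMMA 3.1 *For every positive vector $x$ and every profile, $F(x)\ge A(1-D(x))$. If $\max_jx_j\le\gamma$, then also $F(x)\le A(1+2\eta)(1+D(x))$. Every positive $x$ has a profile with $\gamma=\max_jx_j$ and $D(x)\le\eta$.*

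*Proof.* Round the entries of $x$ down to the levels $v_h$, obtaining $\bar x\le x$. By (1), $F(\bar x)=\sum_h(v_h-v_{h+1})W(y_h(x))$. Since $W(y)$ is nondecreasing and $W(y)/y$ is nonincreasing,
$$|W(y)-W(n_h)|\le W(n_h)\,|y/n_h-1|.$$
Thus $|F(\bar x)-A|\le AD(x)$, which gives the lower bound.

If $\max_jx_j\le\gamma$, then $x_j\le(1+\eta)\bar x_j+v_L$ for all $j$, and $v_LW(k)\le\eta\gamma w_1\le\eta A$. This gives the upper bound.

Finally, let $\gamma=\max_jx_j$, and let $n_h$ be the largest admissible integer not exceeding $y_h(x)$. Then $n_h\le y_h(x)\le(1+\eta)n_h$, so $D(x)\le\eta$. ∎

Storing all the counts $y_h$ exactly would need superpolynomially many states. For paths we replace them by random counters of constant size and then derandomize. The device is related to approximate counting (Morris, 1978) and to Markov chain approximation in control (Kushner and Dupuis, 2001).

*Proof of Theorem 3.2.* Put $\eta=\epsilon/(22m)$ and $K=\lceil\eta^{-2}\rceil$. Fix $t^*\in T$ and rows attaining $\rho_i(t^*)$ as in Lemma 2.1. They give $2m$ vectors: the weights of $t^0$ and of $t^*$ in each row. We guess $k=|t^*|$ and the profiles of these vectors constructed in Lemma 3.1. Here guessing means trying all possibilities and putting every solution found into $T'$. Since $\gamma\in V$ and $L=O(\log n)$, there are polynomially many possibilities.

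An *option* for an element $e$ is either "out", with weights $u_i(e)$, or "in", with a weight from $V_i\cap[l_i(e),u_i(e)]$ for each $i$. Discard the "in" options that exceed, in some row, the value $\gamma$ guessed for $t^*$. An *assignment* gives every element an option so that the "in" elements form a solution $t\in T$ with $|t|=k$.

Evaluate the $2m$ functions $D$ at the weights of $t^0$ and $t$, and add them. The sum has the form
$$\Psi=\sum_\alpha\mu_\alpha\left|\frac{y_\alpha}{n_\alpha}-1\right|,\qquad\sum_\alpha\mu_\alpha=2m,$$
with $2m(L+1)$ terms. Each element contributes $0$ or $1$ to each count $y_\alpha$, depending only on its option. The assignment coming from $t^*$ has $\Psi\le2m\eta$.

It suffices to find $t$ admitting an assignment with $\Psi\le8m\eta$. Indeed, Lemma 3.1 applied to both assignments then gives
$$\frac{\rho_i(t)}{\rho_i(t^*)}\ge\frac{(1-8m\eta)(1-\eta)}{(1+8m\eta)(1+\eta)(1+2\eta)^2}\ge1-22m\eta=1-\epsilon.$$

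*Paths.* Number the arcs $e_1,\dots,e_n$ in a topological order of their tails. Form an auxiliary digraph with vertices $(j,v,r)$, meaning that $e_1,\dots,e_j$ have been decided and the chosen arcs form an $r$-arc path from the source to $v$. The option "out" for $e_j$ leads from $(j-1,v,r)$ to $(j,v,r)$. If $e_j=(v,v')$, each "in" option leads to $(j,v',r+1)$. Assignments are exactly the paths from $(0,\text{source},0)$ to $(n,\text{sink},k)$. Delete the vertices lying on no such path.

Put $K_\alpha=\min\{K,n_\alpha\}$. After taking an option that contributes to $y_\alpha$, toss a fresh coin with success probability $K_\alpha/n_\alpha$. Let $M_\alpha$ count these successes, and put
$$\Psi'=\sum_\alpha\mu_\alpha\,|M_\alpha/K_\alpha-1|.$$
A *policy* chooses each option knowing only the earlier tosses. Under any policy, $M_\alpha/K_\alpha-y_\alpha/n_\alpha$ vanishes if $n_\alpha\le K$. Otherwise it is a sum of martingale differences, with second moment at most $\mathbf Ey_\alpha/(Kn_\alpha)$. Using $\sqrt z\le1+|z-1|/2$, we get
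$$\mathbf E\left|\frac{M_\alpha}{K_\alpha}-\frac{y_\alpha}{n_\alpha}\right|\le\eta\sqrt{\frac{\mathbf Ey_\alpha}{n_\alpha}}\le\eta+\frac\eta2\,\mathbf E\left|\frac{y_\alpha}{n_\alpha}-1\right|.$$
So every policy satisfies
$$|\mathbf E\Psi'-\mathbf E\Psi|\le2m\eta+\tfrac\eta2\,\mathbf E\Psi. \tag{8}$$
By (8), the policy that always follows the assignment of $t^*$ has $\mathbf E\Psi'\le5m\eta$. By (8) again, a policy minimizing $\mathbf E\Psi'$ has $\mathbf E\Psi\le7m\eta/(1-\eta/2)\le8m\eta$.

We compute such a policy. A success changes $\Psi'$ by $-\mu_\alpha/K_\alpha$ if $M_\alpha<K_\alpha$ before it, and by $+\mu_\alpha/K_\alpha$ otherwise. A state therefore needs only the auxiliary vertex and the numbers $\min\{M_\alpha,K_\alpha\}$. There are at most $(K+1)^{2m(L+1)}$ states per vertex, and each move has at most $2^{2m(L+1)}$ outcomes. Both bounds are polynomial in $n$. Backward induction over the $n$ stages finds an optimal policy, using rationals of polynomial length.

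Under this policy, the conditional expectation of the term $\alpha$ of $\Psi$ depends only on the state and the current value of $y_\alpha\le n$. Compute it by backward induction, separately for each $\alpha$. Now follow the policy, selecting at each move an outcome that does not increase the conditional expectation of $\Psi$. This produces an assignment with $\Psi\le8m\eta$.

*Matroids.* Call a count small if $n_\alpha\le K$. Within each of the $2m$ vectors the counted sets are nested. Hence, in the assignment of $t^*$, at most $4mK$ elements contribute to small counts. Guess these elements and fix their options. For the other elements discard all options contributing to a small count. The small counts are now constant.

Choose a probability distribution on the remaining options of each element, and let $x_e$ be the probability of "in". Minimize $\sum_\alpha\mu_\alpha|\mathbf Ey_\alpha/n_\alpha-1|$ subject to $x$ lying in the base polytope. This linear program has value at most $2m\eta$. In polynomial time we can solve it and write $x$ as a convex combination of bases (Grötschel et al., 1988).

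Draw the options independently, evaluating $\Psi$ by the same formula whether or not a base results. Since $\operatorname{Var}y_\alpha\le\mathbf Ey_\alpha$, each count that is not small satisfies
$$\frac{\mathbf E|y_\alpha-\mathbf Ey_\alpha|}{n_\alpha}\le\eta\sqrt{\frac{\mathbf Ey_\alpha}{n_\alpha}}\le\eta+\frac\eta2\left|\frac{\mathbf Ey_\alpha}{n_\alpha}-1\right|.$$
Thus $\mathbf E\Psi\le5m\eta$.

Keep the distributions conditional on "in" fixed, and regard $\mathbf E\Psi$ as a multilinear function $\Phi(x)$. It is computable in polynomial time, because each $y_\alpha$ is a sum of independent Bernoulli variables. Switching elements from "out" to "in" moves a given count in one direction only: up for a count of $t$, down for a count of $t^0$. By convexity of the absolute value, $\partial^2\Phi/\partial x_e\partial x_{e'}\ge0$. So $\Phi$ is concave along any line on which $x_e$ increases and $x_{e'}$ decreases at equal rates.

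We finish by exchange rounding (Calinescu et al., 2011, Chekuri et al., 2010). Take distinct bases $B,B'$ of the combination. By the symmetric exchange property, there are $e\in B\setminus B'$ and $e'\in B'\setminus B$ such that $B-e+e'$ and $B'-e'+e$ are bases. The two replacements move $x$ in opposite directions along such a line, so one of them does not increase $\Phi$. Perform it, repeat until the two bases coincide, and merge them. Coordinates equal to $0$ or $1$ never change. We end with a single base $t$ at which $\Phi\le5m\eta$, so $t$ admits an assignment with $\Psi\le5m\eta$. ∎

The next theorem shows the limits of these results.

THEOREM 3.3 *Let $T$ consist of the source–sink paths of an acyclic digraph, and let $t^0$ be Pareto optimal for $C^0$. Unless P = NP, the value $1+S_P(t^0,X,p)$*

*(a) cannot be computed exactly in polynomial time for two linear criteria;*

*(b) has no FPTAS for one convex criterion;*

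*(c) has no polynomial-time constant-factor approximation for two concave criteria;*

*(d) has no such approximation for Σ-MINMIN criteria if $m$ is part of the input.*

*Proof.* A *chain* is a series composition of gadgets, each consisting of two parallel paths. We reduce from Partition, Satisfiability and Exact Cover by 3-Sets (Garey and Johnson, 1979). An instance of the last problem consists of triples $U_1,\dots,U_r$ whose union is $\{1,\dots,d\}$.

(a) This is the usual bicriteria reduction (cf. Serafini, 1987). Let positive integers $a_1,\dots,a_r$ have sum $2s$, with $s$ an integer. Gadget $j$ has arcs with weights $(1+a_j,1)$ and $(1,1+a_j)$. Add a source–sink arc $e_0$ with weights $(r+s,r+s)$, and put $t^0=X=\{e_0\}$, $p=1/2$. The sum of the two criteria is the same for all paths, so $t^0$ is Pareto optimal. Moreover, $S_P>0$ exactly when some subset of the $a_j$ has sum $s$.

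(b) Put $k=3r+2$, $\sigma=\sum_j\sum_{z\in U_j}(3z-1)$ and $Y=3\sigma$. The path $t^0$ has $r+1$ consecutive pieces. Piece $0$ has two stable arcs of weight $Y$. Piece $j\ge1$ has three non-stable arcs of weights $3z$, $z\in U_j$. Each piece $j$ has a parallel stable arc, its *bypass*, of weight $g_j$. Let $p=1$.

Take $w^k_j=2k+1-2j$, so that $W(y)=2ky-y^2$. All other paths have fewer than $k$ arcs, and for these cardinalities let every coefficient be $2k$. Let $a_z\le k-1$ count the arcs of $t^0$ with initial weight above $3z$. Define
$$g_j=\sum_{z\in U_j}\Big(3z-1+\frac{2(k-a_z-1)}{k}\Big)\quad(j\ge1),\qquad g_0=\frac{f(l,t^0)+2d-1}{2k}-\sigma.$$
Since $0\le f(l,t^0)-(4k-4)Y\le2k\sigma$, we have $0<2kg_0\le4kY-1$.

Let $t\ne t^0$, and let $y_z$ count the bypassed triples containing $z$. As $2k$ exceeds every $w^k_j$, the difference $f(c,t^0)-f(c,t)$ is largest when $c=l$ on $t$ and $c=u$ elsewhere. For this row, (1) gives
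$$\begin{aligned}f(c,t^0)&=f(l,t^0)+2\sum_z\big(W(a_z+y_z)-W(a_z)\big)\\&=f(l,t^0)+2d+4\sum_z(k-a_z-1)y_z-2\sum_z(y_z-1)^2.\end{aligned}$$
If $t$ uses bypass $0$, then $f(c,t)=2k(g_0+\sigma)+4\sum_z(k-a_z-1)y_z$. The largest difference is then $1-2\sum_z(y_z-1)^2$. If $t$ does not use bypass $0$, it is smaller by at least $1$.

If $t$ bypasses a triple, raising the three arcs of that piece by $1$ from $C^0$ increases the difference by at least $3$. So the difference at $C^0$ is negative. It is also negative if no triple is bypassed. Hence $t^0$ is optimal.

Without an exact cover, $S_P=0$. With one, $S_P$ is at least the reciprocal of a polynomial in $r$, since all weights and coefficients are polynomially bounded. An FPTAS would distinguish these cases.

(c), (d) Fix an integer $M\ge4$. We first build a chain with weights at least $2$, and a number $G$, with the following properties. In a yes-instance some path has all criteria at most $G$. In a no-instance every path has some criterion at least $MG$.

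For (d), the two arcs of gadget $j$ represent the literals of variable $j$. Each clause gives a criterion equal to the least weight on the path, with weight $2$ on the literals of the clause and $2M$ elsewhere. Take $G=2$.

For (c), gadget $j$ has two paths of six arcs. For each $z\in U_j$, the first has arcs with exponents $3z-1,3z+1$, and the second has arcs with exponents $3z,3z$. Every path has $k=6r$ arcs and the same sum of exponents. If $z$ lies in $r_z$ triples, let the list $\beta_1\ge\dots\ge\beta_k$ contain $3z-1$ and $3z+1$ once each, and $3z$ exactly $2(r_z-1)$ times. This list also has that sum. A path has sorted exponents $\beta$ exactly when its choices of first paths form an exact cover. Otherwise its $j$-th largest exponent exceeds $\beta_j$ for some $j$. Give an arc with exponent $a$ the weight $(Mk)^a$, and take the nondecreasing coefficients $w^k_j=(Mk)^{-\beta_j}$ and $G=k$. For other cardinalities let all coefficients be $1$.

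In both cases add a source–sink arc $e_0$ with weight $MG$ in these criteria, and let $t^0=\{e_0\}$. Add one more criterion, the least weight on the path, with weight $1$ on $e_0$ and $1+1/M$ elsewhere. It makes $t^0$ Pareto optimal. Let $X=E$ and $p=1-1/M$.

The added criterion has $\rho(t)=M-1/2$ for $t\neq t^0$. The perturbations change the other criteria by factors in $[1/2,3/2]$. By (4), $1+S_P\ge M-1/2$ in a yes-instance and $1+S_P\le3$ in a no-instance. Since $M$ is arbitrary, both claims follow. ∎

The proof of (a) shows that deciding whether $S_P>0$ is NP-hard. This is why the schemes approximate $1+S_P$ rather than $S_P$.

## 4. The case of a lexicographically optimal solution

For lexicographic optimality with respect to all orders of the criteria, Libura and Nikulin (2004) use the error
$$\varepsilon_L(C,t^0)=\min_{i\in N_m}\max_{t\in T}\frac{f_i(c_i,t^0)-f_i(c_i,t)}{f_i(c_i,t)}.$$
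Let $S_L(t^0,X,p)$ and $A_L(t^0,X,\delta)$ be its maxima over the boxes (2) and (3).

THEOREM 4.1 *For arbitrary ordered criteria, $S_L$ and $A_L$ are given by (6) with $\max_{t\in T}$ and $\min_{i\in N_m}$ interchanged. Under the assumptions of Theorem 3.1 (Theorem 3.2), $1+S_L$ and $1+A_L$ have an FPTAS (a PTAS), even if $m$ is part of the input.*

*Proof.* The $i$-th term of $\varepsilon_L$ depends only on row $i$. Hence $1+S_L=\min_i\max_t\rho_i(t)$, and likewise for $A_L$. Each inner maximum is at least $1$, so Lemma 2.2 applies to its maximizer. Each is also the value (4) of a problem with one criterion, and can be approximated separately. ∎

## 5. Examples

Let $m=1$, $E=X=\{e_1,\dots,e_4\}$ and $C^0=(5,3,5,5)$. Let $T$ consist of $t^0=\{e_1,e_2\}$ and $t=\{e_2,e_3,e_4\}$, and let $f$ be the sum of the two largest weights. The initial values are $8$ and $10$, so $t^0$ is optimal.

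For $p=2$ the test rows are $(7,x,3,3)$ with $x=1,3,5$. The ratios are $8/6$, $10/6$ and $12/8$, so $S_P=2/3$. Formula (4) of Libura and Nikulin (2004) gives $(8-10+8)/(10-4)=1$.

For $\delta=1/2$ the test rows are $(7.5,x,2.5,2.5)$ with $x=1.5,2.5,4.5$. The ratios are $9/5$, $10/5$ and $12/7$, so $A_P=1$. Formula (5) of that paper gives $(8-10+5)/(10-5)=3/5$, which underestimates the error. In both cases no vertex of the box is a worst case.

Now consider the traveling salesman example of the same paper. Here $X=E$, $t_1=\{e_1,e_2,e_5,e_6\}$, $t_2=\{e_1,e_3,e_4,e_6\}$, $t_3=\{e_2,e_3,e_4,e_5\}$ and
$$C^0=\begin{bmatrix}2&1&2&3&1&2\\1&3&1&1&2&2\end{bmatrix}.$$
The first criterion sums the three largest weights, and the second sums the three smallest. For $p\in[0,1)$, Lemma 2.2 gives the following values of $(\rho_i(t)-1)^+$. The omitted entries do not affect (4).

| $t^0$ | $t$ | $i=1$ | $i=2$ |
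|---|---|---|---|
| $t_1$ | $t_2$ | $(4p-3)^+/(7-3p)$ | |
| $t_1$ | $t_3$ | $(4p-1)^+/(6-3p)$ | $\ge(4p+1)/(4-3p)$ |
| $t_2$ | $t_1$ | | $(2p-1)^+/(5-3p)$ |
| $t_2$ | $t_3$ | $\ge(4p+1)/(6-3p)$ | $(2p-1)^+/(4-3p)$ |

Therefore
$$S_P(t_1,E,p)=\frac{(4p-1)^+}{6-3p},\qquad S_P(t_2,E,p)=\frac{(2p-1)^+}{4-3p}.$$
The stability radii, that is, the largest values of $p$ at which these functions vanish, are $1/4$ and $1/2$. The value reported for both was $1/6$. Moreover, $t_2$ has the smaller worst-case error for every $p\in(1/4,1)$, which reverses the published ranking of the two tours.

## 6. Conclusions

For ordered criteria, the worst weights of the elements shared by two solutions are determined by a monotone sequence of thresholds. For Σ-MINMAX and Σ-MINMIN criteria, linearly many such sequences suffice.

For paths in acyclic digraphs and any fixed $m\ge2$, the approximability of $1+S_P$ depends on the coefficients, assuming P ≠ NP. (The hardness results extend to larger $m$ by repeating a criterion.) A bounded number of steps allows an FPTAS but no exact polynomial algorithm. Convex criteria allow a PTAS but no FPTAS. Concave criteria allow no constant-factor approximation.

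Our hardness results concern the stability function on paths only. We leave open whether Theorem 3.2 can be made fully polynomial for matroids, and whether it extends to perfect matchings.
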